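# An energy barrier for reweighted minimization. Application to non-convex precision matrix estimation from √d samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** With fewer samples $n$ than variables $d$, the Graphical Lasso objective penalized by MCP or SCAD is unbounded below. It is nevertheless minimized by $\ell_1$ reweighting, often with few solver iterations between updates of the weights. Convergence proofs for this practice assume bounded iterates and do not address the accuracy of the limit. We show that, for sparse and well-conditioned Gaussian models, an energy barrier separates the true precision matrix from infinity. To leading order, its height is $n^2$ times the maximum of the penalty. On graphs of bounded degree, $n\ge\sqrt d$ samples therefore keep bounded every run started from an approximate solution of the convex problem, with no side constraint and no incoherence condition. This order is optimal. For suitable tuning and signal strength, Graphical ISTA, QUIC and P-GLasso converge to an estimator with the oracle rate, even with one iteration per reweighting. The previous incoherence-free guarantee for this procedure required exact subproblem solutions and, on connected graphs, $n\gtrsim d\log d$.

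## 1 Introduction

We study reweighting algorithms for the problem
$$
\underset{\Theta\in\mathbb S^d_{++}}{\text{minimize}}\ \ \Psi(\Theta)=f(\Theta)+\sum_{i,j}\phi(|\Theta_{ij}|),\qquad f(\Theta)=-\log\det\Theta+\operatorname{Tr}(S\Theta).\tag{1.1}
$$
Here $S=X^\top X/n$, the rows of $X\in\mathbb R^{n\times d}$ are independent centered Gaussian vectors with sparse precision matrix $\Theta^\star$, and $\phi$ is a concave penalty such as SCAD [8] or MCP [23].

**Reweighted minimization.** The usual approach replaces the penalty by a tangent weighted $\ell_1$ norm, solves the resulting convex problem, and repeats [6, 9, 24]. Repetti and Wiaux [19] showed that a bounded number of forward-backward steps can replace each convex solve. Lauga [15] extended this to block-coordinate, Newton and Gauss–Seidel updates, with applications to Graphical ISTA [20], QUIC [12] and P-GLasso [17]. The experiments in [15] indicate that a few inner iterations give the same estimation quality as complete minimization.

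Two questions remain open there. Boundedness of the iterates is assumed, and the limit is only known to be a critical point.

**Boundedness of the iterates.** If $S$ is invertible, the sublevel sets of $\Psi$ are compact. If $n<d$ and $\phi$ is bounded, as for MCP and SCAD, then $\inf\Psi=-\infty$; see Carter [7] for a study of existence under general penalties. So in high dimension the algorithm is useful only if it fails to minimize its objective. One must explain why it stays away from infinity, and why it stops near $\Theta^\star$.

**Sparse precision matrix estimation.** Let $s$ be the number of nonzero entries of $\Theta^\star$. Concave penalties are meant to improve the squared error $s\log d/n$ of the convex estimator to the oracle rate $s/n$.

Lam and Fan [14] proved that a consistent local minimizer exists. The closest result to ours is that of Sun, Tan, Liu and Zhang [22], who obtain the oracle rate for reweighting started from the Graphical Lasso. They require exact subproblem solutions, and $n$ at least of the order of the number of edges times $\log d$. For a connected graph this forces $n>d$.

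Smaller samples are covered if the procedure is changed. Loh and Wainwright [16] add a spectral constraint that makes the problem convex. Fan, Xue and Zou [10] use exact solves and an entrywise accurate initializer such as CLIME. Both recover the oracle estimator itself. The standard entrywise guarantee for the Graphical Lasso as an initializer assumes incoherence [18].

**Contributions.** We analyze the unconstrained algorithm, without incoherence, for $n<d$. Let $a$ be the concavity parameter of MCP or SCAD.

1. We determine the height of the barrier between $\Theta^\star$ and infinity. To leading order it is $n^2\max\phi$ (Theorem 1).
2. If $an^2\gtrsim s$, every run is bounded, whatever the number of inner iterations (Theorem 2). For bounded degrees, this condition is necessary up to a constant (Proposition 4).
3. For suitable tuning and signal strength, the three solvers above converge to a point with the oracle rate. If each inner loop removes a fraction $\rho$ of the optimality gap, all but $O(\rho^{-1}\log d)$ iterates have that rate (Corollary 1).
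4. With one Graphical ISTA step per reweighting, a sample size polylogarithmic in $d$ gives the oracle rate on average over a polynomial time window (Theorem 3).

The main tool is a lower bound on $f$ that holds up to polynomially large norms, far outside the region where $f$ has useful curvature. It combines the coding argument of Barron and Cover [2] with Maurey's random rounding [21]. The step that makes this work on the positive definite cone is to re-optimize the diagonal after each rounding.

We also use the known fact that convex majorants confine the iterates to one component of a sublevel set [13]. The role of dense subgraphs is familiar from the existence theory of the Gaussian maximum likelihood estimator [5, 11], and Lemma 4 is a quantitative counterpart.

**Organization of the paper.** Section 2 introduces the majorants and the loss. Section 3 establishes the barrier and the main theorem. Section 4 treats the three solvers. A standard Łojasiewicz argument is deferred to Appendix A.

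**Notations.** The norms $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise, and sums run over ordered pairs. We write
$$
\Sigma=(\Theta^\star)^{-1},\qquad \Delta=\Theta-\Theta^\star,\qquad \nu=\sqrt{\log d/n}.
$$
The support of $\Theta^\star$, diagonal included, is $E$, so $s=|E|\ge d$. Entries outside $E$ are measured by
$$
R_t(\Theta)=\sum_{E^c}\min(|\Theta_{ij}|,t),\qquad Q(\Theta)=\sum_{E^c}\min(\Theta_{ij}^2,1),\qquad g_0(\Theta)=\sum_{E^c}\phi(|\Theta_{ij}|).
$$
Note that $Q\le R_t/t$ for $0<t\le1$. We omit the argument $\Theta$ when it is clear. All results hold, with the same proofs, if the diagonal is left unpenalized.

## 2 Background

### 2.1 Majorants

At an iterate $\Theta^k$, set $w^k_{ij}=\phi'(|\Theta^k_{ij}|)$ and
$$
\Psi_k(\Theta)=f(\Theta)+\sum_{i,j}\Big[\phi(|\Theta^k_{ij}|)+w_{ij}^k\big(|\Theta_{ij}|-|\Theta^k_{ij}|\big)\Big].
$$
For concave nondecreasing $\phi$, this function is convex, $\Psi\le\Psi_k$, and $\Psi_k(\Theta^k)=\Psi(\Theta^k)$. We denote the optimality gap by $G_k=\Psi_k(\Theta^k)-\inf\Psi_k$.

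### 2.2 The Bhattacharyya loss

We measure the error by
$$
B(\Theta)=\log\det\frac{\Theta+\Theta^\star}{2}-\frac12\log\det\Theta-\frac12\log\det\Theta^\star .
$$
Direct substitution and a Gaussian integral give, respectively,
$$
f(\Theta)+f(\Theta^\star)-2f\Big(\frac{\Theta+\Theta^\star}2\Big)=2B(\Theta),\tag{2.1}
$$
$$
\mathbb E\exp\Big(\frac n4\big(f(\Theta^\star)-f(\Theta)\big)\Big)=\exp\Big(-\frac n2B(\Theta)\Big).\tag{2.2}
$$
We also use $K(\Theta)=\operatorname{Tr}(\Sigma\Delta)-\log\det(\Sigma\Theta)$, which satisfies $f(\Theta)-f(\Theta^\star)=K(\Theta)+\langle S-\Sigma,\Delta\rangle$.

**Lemma 1 (Splitting of the error).** *Suppose $\Theta^\star\preceq\kappa I$ with $\kappa\ge1$. For every $\Theta\succ0$, we can write $\Delta=A+P$ with $P\succeq0$ and*
$$
\|A\|_F^2\le18\kappa^2B,\qquad \operatorname{rank}P\le18B,\qquad \|A\|_F^2+\operatorname{Tr}P\le4\kappa^2K .
$$

*Proof.* Let $x_i>-1$ be the eigenvalues of $\Sigma^{1/2}\Delta\Sigma^{1/2}$. Then
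$$
B=-\frac12\sum_i\log\Big(1-\frac{x_i^2}{(2+x_i)^2}\Big)\ge\frac1{18}\sum_i\min(x_i^2,1),
$$
$$
K=\sum_i\big(x_i-\log(1+x_i)\big)\ge\frac14\sum_i\min(x_i^2,|x_i|).
$$
Split the spectral decomposition into the parts $x_i\le1$ and $x_i>1$, and multiply each part on both sides by $(\Theta^\star)^{1/2}$. ∎

**Remark 1.** Let $\Pi(\Theta)$ be obtained by lowering to $\kappa$ the eigenvalues of $\Theta$ that exceed $\kappa$. Then
$$
\|\Pi(\Theta)-\Theta^\star\|_F^2\le108\kappa^2B(\Theta).
$$
Indeed, $\Pi$ is nonexpansive, and $\Pi(\Theta^\star+P)-\Theta^\star$ has rank at most $2\operatorname{rank}P$ and spectral norm at most $\kappa$. Every bound on $B$ below is therefore a squared Frobenius bound for the clipped output.

## 3 An energy barrier for reweighted minimization

### 3.1 Assumptions

**Assumption 1 (Model).** The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$. We have $\kappa^{-1}I\preceq\Theta^\star\preceq\kappa I$, and each row of $\Theta^\star$ has at most $m$ nonzero entries.

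**Assumption 2 (Penalty).** The function $\phi:[0,\infty)\to[0,\infty)$ is concave, nondecreasing and piecewise analytic, with Lipschitz derivative. It satisfies $\phi(0)=0$, $\phi'(0)=\lambda$ and $\phi'(\tau)\ge\lambda/2$, where $\tau=a\lambda/2$.

MCP and SCAD satisfy this with their usual parameters $(\lambda,a)$, and both are constant on $[a\lambda,\infty)$. The log-sum and smoothed $\ell_{1/2}$ penalties, shifted to vanish at $0$, also satisfy it.

Fix $\delta\in(0,1/2]$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and $\delta$ and may change from line to line. The constant $C_0$ depends on the same quantities and is chosen last, sufficiently large.

**Assumption 3 (Tuning).** We have
$$
\log^2d\le n<d,\qquad \lambda\ge C_0\nu,\qquad a\ge C_0m^2,\qquad a\lambda\le1 .
$$

These conditions imply $m^2\lambda\le1/C_0$, $m^2\nu\le\tau$ and $n\ge C_0^4m^4\log d$. In particular $n$ and $d$ are large. Since $\phi(t)\ge\frac\lambda2\min(t,\tau)$, we also have
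$$
R_\tau\le\frac{2g_0}{\lambda},\qquad Q\le\frac{R_\tau}{\tau}\le\frac{4g_0}{a\lambda^2},\qquad \phi(1)\ge\frac{a\lambda^2}4.\tag{3.1}
$$

**Algorithm 1 (Reweighting with an arbitrary inner loop).**

1. Find $\Theta^0\succ0$ that minimizes $f+\lambda\|\cdot\|_1$ up to an additive error $\lambda^2d$.
2. For $k=0,1,\dots$, find $\Theta^{k+1}\succ0$ with $\Psi_k(\Theta^{k+1})\le\Psi_k(\Theta^k)$.

The inner loops of all three algorithms of [15] satisfy step 2. We say that a run has *efficiency* $\rho>0$ if
$$
\Psi_k(\Theta^k)-\Psi_k(\Theta^{k+1})\ge\rho\,G_k\qquad\text{for all }k.
$$

### 3.2 A uniform lower bound on the likelihood term

Set
$$
\varepsilon=\delta/5,\qquad q=\lfloor(1-\varepsilon)n\rfloor,\qquad \sigma=d^{-3-6/\varepsilon},\qquad \Lambda=d^4/\sigma,\qquad T=\Lambda^4=d^p,
$$
where $p=28+24/\varepsilon$. The analysis takes place in the convex set
$$
\mathcal K=\{\Theta\succ0:\ \|\Theta\|_{\max}\le T\}.
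$$
The algorithm does not use $T$.

Let $\mathcal L$ be the finite set of matrices $\Theta\succ0$ such that $\|\Theta\|_{\max}\le d^{p+3}$, $\Delta_{ij}\in n^{-1/2}\mathbb Z$ on $E$, and $\Theta_{ij}\in\nu\mathbb Z$ on $E^c$. Write $Z(\Theta)$ for the number of nonzero entries of $\Theta$ in $E^c$, and put
$$
\ell(\Theta)=s\log3+2\sum_E\log\big(1+\sqrt n|\Delta_{ij}|\big)+(p+7)Z(\Theta)\log d .
$$

**Lemma 2 (The good event).** *Under Assumptions 1 and 3, the following hold together with probability at least $1-3/d$.*

*(i) $\|S-\Sigma\|_{\max}\le C\nu\le\lambda/2$. In particular $1/(2\kappa)\le S_{ii}\le2\kappa$ for all $i$.*

*(ii) $v^\top Sv\ge\sigma\|v\|^2$ for every $v$ with at most $q$ nonzero coordinates.*

*(iii) $f(\Theta^\star)-f(\Theta)\le-2B(\Theta)+4(\ell(\Theta)+s)/n$ for every $\Theta\in\mathcal L$.*

*Proof.* Bernstein's inequality and a union bound give (i) with probability at least $1-1/d$.

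For (ii), let $|J|=q$ and $i\in J$. The quantity $n/(S_{JJ}^{-1})_{ii}$ is the squared distance from column $i$ of $X$ to the span of the other columns in $J$. It is distributed as a $\chi^2_{n-q+1}$ variable times a conditional variance, and this variance is at least $1/\kappa$.

We have $\mathbb P(\chi^2_j\le t)\le t^{j/2}$. With $t=d^{-6/\varepsilon}$ and $j=n-q+1$, this is at most $d^{-3n}$. There are at most $d^n$ pairs $(i,J)$. So, outside an event of probability $d^{-2n}$, every $J$ satisfies $\operatorname{Tr}S_{JJ}^{-1}\le\kappa n^2/t\le1/\sigma$.

For (iii), note that $\sum_{z\in\mathbb Z}(1+|z|)^{-2}<3$, and that each entry in $E^c$ has at most $d^{p+5}$ possible nonzero values. Hence
$$
\sum_{\Theta\in\mathcal L}e^{-\ell(\Theta)}\le(1+d^{-2})^{d^2}\le e .
$$
By (2.2) and Markov's inequality, the inequality in (iii) fails at a given $\Theta$ with probability at most $e^{-\ell(\Theta)-s}$. The sum of these probabilities is at most $e^{1-s}\le1/d$. ∎

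*From now on, Assumptions 1–3 are in force and we work on this event.* All subsequent statements therefore hold simultaneously with probability at least $1-3/d$.

The loss $B$ grows only logarithmically with large eigenvalues, so it does not control the entries of $\Delta$ by itself. However, a low-rank error that affects many entries in $E$ must also create many entries outside $E$.

**Lemma 3 (Error on the true support).** *For every $\Theta\succ0$ and all weights $0\le u_{ij}\le\bar u\le c/m^2$,*
$$
\sum_Eu_{ij}\min(|\Delta_{ij}|,1)\le\frac B2+C\Big(\sum_Eu_{ij}^2+m^2\bar u^2Q\Big).
$$

*Proof.* Take $A,P$ from Lemma 1. Let $r=\operatorname{rank}P$ and $V=\sum_i\min(P_{ii},1)$. Since $|P_{ij}|\le\max(P_{ii},P_{jj})$,
$$
\sum_E\min(|P_{ij}|,1)\le2mV .
$$
Let $P'=DPD$, where $D$ is diagonal with $D_{ii}=\max(1,P_{ii})^{-1/2}$. This matrix is positive semidefinite, with rank $r$ and trace $V$. Its entries satisfy $|P'_{ij}|\le\min(|P_{ij}|,1)$. On $E^c$ we have $P_{ij}=\Theta_{ij}-A_{ij}$. Therefore
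$$
V^2\le r\|P'\|_F^2\le r\big(2mV+2Q+2\|A\|_F^2\big),
$$
and Lemma 1 gives $V\le C(mB+\sqrt{BQ})$.

The sum in the statement is thus at most
$$
\|u\|_F\|A\|_F+2m\bar uV\le C\|u\|_F\sqrt B+Cm^2\bar uB+Cm\bar u\sqrt{BQ}.
$$
Young's inequality concludes the proof when $c$ is small enough. ∎

**Proposition 1 (Uniform lower bound).** *For every $\Theta\in\mathcal K$,*
$$
f(\Theta)-f(\Theta^\star)\ge2B(\Theta)-C\frac sn-C\nu R_{m^2\nu}(\Theta).
$$

*Proof.* **Step 1: lattice matrices.** Let $\Theta'\in\mathcal L$. Since $\log d\le\sqrt n$,
$$
\log(1+\sqrt n|\Delta'_{ij}|)\le C\sqrt n\min(|\Delta'_{ij}|,1).
$$
Insert this into Lemma 2(iii) and apply Lemma 3 with $u_{ij}=C/\sqrt n$. For a constant $C_1$, we obtain
$$
f(\Theta^\star)\le f(\Theta')+C_1\Big(\frac sn+\nu^2Z(\Theta')+m^2\nu^2Q(\Theta')\Big).\tag{3.2}
$$

**Step 2: rounding.** We claim that every $\Theta\in\mathcal K$ satisfies
$$
f(\Theta^\star)\le f(\Theta)+C\Big(\frac sn+\nu R_{m^2\nu}(\Theta)\Big).\tag{3.3}
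$$
We may assume $f(\Theta)\le f(\Theta^\star)$. Keeping $S$ fixed, we round $\Theta$ to the lattice using auxiliary randomness.

By Hadamard's inequality, every $Y\succ0$ satisfies
$$
f(Y)\ge\sum_i(S_{ii}Y_{ii}-\log Y_{ii})+\sum_{i\ne j}S_{ij}Y_{ij}.\tag{3.4}
$$
Also, $f$ tends to $+\infty$ at the boundary of the cone. So $f$ can be minimized over any set of diagonal entries, the other entries being fixed. At the minimizer, $W=Y^{-1}$ satisfies $W_{ii}=S_{ii}$ for each optimized index $i$.

Treat the pairs $i<j$ one at a time. First minimize $f$ over the whole diagonal, and call the result $Y$. Then move the entries $(i,j)$ and $(j,i)$ to one of the two neighboring lattice values, by a random increment $x$ of mean zero. We have $|x|\le\nu\le1/(8\kappa)$.

The nonzero eigenvalues of $W(e_ie_j^\top+e_je_i^\top)$ are $W_{ij}\pm\sqrt{S_{ii}S_{jj}}$, and have modulus at most $4\kappa$. So the new matrix is positive definite. Using $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, the change in $f$ is at most
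$$
2x(S_{ij}-W_{ij})+16\kappa^2x^2 .
$$
The first term has conditional mean zero. The entry being rounded still has its original value $\Theta_{ij}$. Hence $\mathbb Ex^2\le1/n$ on $E$, and $\mathbb Ex^2\le\nu\min(|\Theta_{ij}|,\nu)$ on $E^c$.

Next, for $i=1,\dots,d$, minimize $f$ over the diagonal entries $i,\dots,d$ and round entry $i$ upward to the lattice. An increment $0\le x\le n^{-1/2}$ changes $f$ by
$$
S_{ii}x-\log(1+S_{ii}x)\le2\kappa^2/n .
$$

The final matrix $\Theta'\succ0$ satisfies
$$
\mathbb Ef(\Theta')\le f(\Theta)+C\Big(\frac sn+\nu R_\nu(\Theta)\Big),
$$
$$
\mathbb EZ(\Theta')\le\frac{R_\nu(\Theta)}\nu,\qquad \mathbb EQ(\Theta')\le Q(\Theta)+\nu R_\nu(\Theta).
$$
Since $m^2\nu\le1$, we have $m^2\nu^2Q\le\nu R_{m^2\nu}$. So, for some outcome, the right side of (3.2) is at most the right side of (3.3).

For that outcome $f(\Theta')\le Cd^2$, and the off-diagonal entries of $\Theta'$ have modulus at most $T+1$. Then (3.4) gives $\Theta'_{ii}\le Cd^2T\le d^{p+3}$. Thus $\Theta'\in\mathcal L$, and (3.2) proves (3.3).

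**Step 3: the midpoint.** Apply (3.3) to $(\Theta+\Theta^\star)/2\in\mathcal K$. Its entries in $E^c$ are half those of $\Theta$. Identity (2.1) then gives the result. ∎

### 3.3 Height of the barrier

**Proposition 2 (Growth of the objective).** *For every $\Theta\in\mathcal K$,*
$$
\Psi(\Theta)-\Psi(\Theta^\star)\ge B(\Theta)+(1-\varepsilon)g_0(\Theta)-C\lambda^2s .
$$

*Proof.* Since $|\Theta^\star_{ij}|\le\kappa$,
$$
(|\Theta^\star_{ij}|-|\Theta_{ij}|)_+\le\kappa\min(|\Delta_{ij}|,1).\tag{3.5}
$$
The function $\phi$ is nondecreasing and $\lambda$-Lipschitz. Lemma 3 with $u_{ij}=\kappa\lambda$ therefore gives
$$
\sum_E\big(\phi(|\Theta_{ij}^\star|)-\phi(|\Theta_{ij}|)\big)\le\frac B2+C\lambda^2s+Cm^2\lambda^2Q .
$$
Combining this with Proposition 1 and (3.1), we get
$$
\Psi(\Theta)-\Psi(\Theta^\star)\ge B+\Big(1-\frac{C\nu}\lambda-\frac{Cm^2}a\Big)g_0-C\lambda^2s .
$$
By Assumption 3, the coefficient of $g_0$ is at least $1-\varepsilon$. ∎

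We next show that a very large matrix can fit the data only if it contains a dense subgraph.

**Lemma 4 (Large matrices have many false edges).** *Let $\Theta\succ0$ satisfy $\|\Theta\|_{\max}=T$ and $\operatorname{Tr}(S\Theta)\le d^3$. Then at least $(q-m)^2$ entries of $\Theta$ in $E^c$ have modulus at least $1$.*

*Proof.* Let $\theta_i$ be the $q$-th largest off-diagonal modulus in row $i$. The vector $v=\Theta e_i$ satisfies
$$
v^\top Sv\le\operatorname{Tr}(S\Theta)\,\Theta_{ii}\le d^3\Theta_{ii}.
$$
Let $v'$ retain coordinate $i$ of $v$ and its $q-1$ largest other coordinates. Then $\|v-v'\|\le\sqrt d\,\theta_i$. Lemma 2(ii) and $S\preceq d^2I$ give
$$
\sqrt\sigma\,\Theta_{ii}\le\|S^{1/2}v'\|\le d^{3/2}\big(\sqrt{\Theta_{ii}}+\theta_i\big).
$$
Hence, for every $i$,
$$
\Theta_{ii}\le\Lambda\max(1,\theta_i).\tag{3.6}
$$

The largest entry of $\Theta$ lies on the diagonal, say $\Theta_{ii}=\Lambda^4$. By (3.6), there are $q$ indices $j\neq i$ with $|\Theta_{ij}|\ge\Lambda^3$. Each of them has $\Theta_{jj}\ge\Theta_{ij}^2/\Theta_{ii}\ge\Lambda^2$, so (3.6) gives $\theta_j\ge1$.

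Each of these $q$ rows therefore contains at least $q-m$ entries in $E^c$ of modulus at least $1$. Taking the rows in turn, the $t$-th contributes at least $q-m-t+1$ new unordered pairs. The total is at least $(q-m)^2/2$ pairs, and each pair gives two entries. ∎

Define the *barrier height* by
$$
H=\inf\ \sup_{t\ge0}\big[\Psi(\Theta(t))-\Psi(\Theta^\star)\big],
$$
where the infimum is over all unbounded continuous paths in $\mathbb S^d_{++}$ starting at $\Theta^\star$.

**Theorem 1 (Height of the barrier).** *Every $\Theta\succ0$ with $\|\Theta\|_{\max}=T$ satisfies*
$$
\Psi(\Theta)-\Psi(\Theta^\star)\ge(1-\delta)n^2\phi(1)-C\lambda^2s .
$$
*For MCP and SCAD we have $\inf\Psi=-\infty$, and*
$$
(1-\delta)\,n^2\max\phi-C\lambda^2s\ \le\ H\ \le\ (n+1)^2\max\phi .
$$

Since $\max\phi\ge a\lambda^2/4$, the term $C\lambda^2s$ is of lower order when $s=o(an^2)$.

*Proof.* If $\operatorname{Tr}(S\Theta)>d^3$, then $\Psi(\Theta)\ge d^3-d\log T$. This exceeds $\Psi(\Theta^\star)+n^2\phi(1)$, which is at most $Cd^2$.

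Otherwise Lemma 4 gives
$$
g_0(\Theta)\ge(q-m)^2\phi(1)\ge(1-2\varepsilon)^2n^2\phi(1).
$$
Proposition 2 proves the first claim, because $(1-\varepsilon)(1-2\varepsilon)^2\ge1-\delta$.

Every unbounded path from $\Theta^\star$ meets the set $\{\|\Theta\|_{\max}=T\}$. For MCP and SCAD, $\phi(1)=\max\phi$. This gives the lower bound on $H$.

For the upper bound, choose $v\ne0$ supported on $n+1$ coordinates with $Xv=0$. Along the ray $\Theta^\star+tvv^\top$, the function $f$ equals $f(\Theta^\star)-\log(1+tv^\top\Sigma v)$, which decreases to $-\infty$. The penalty increases by at most $(n+1)^2\max\phi$. ∎

### 3.4 Convergence analysis

We first bound the energy of the starting point.

**Lemma 5 (Initial energy).** *Every $\Theta^0$ allowed in Algorithm 1 satisfies*
$$
\|\Theta^0-\Theta^\star\|_1\le C\lambda s,\qquad\|\Theta^0\|_{\max}\le d^2,\qquad\Psi(\Theta^0)\le\Psi(\Theta^\star)+C\lambda^2s .
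$$

*Proof.* Let $\Delta=\Theta^0-\Theta^\star$ and $K=K(\Theta^0)$. Compare the convex objective at $\Theta^0$ and $\Theta^\star$, and use $\|S-\Sigma\|_{\max}\le\lambda/2$. This gives
$$
K+\frac\lambda2\|\Delta\|_1\le2\lambda\sum_E|\Delta_{ij}|+\lambda^2d .
$$
By Lemma 1,
$$
\sum_E|\Delta_{ij}|\le\sqrt s\,\|A\|_F+m\operatorname{Tr}P\le C\big(\sqrt{sK}+mK\big).
$$
Since $\lambda m\le1/C_0$, it follows that $K+\lambda\|\Delta\|_1\le C\lambda^2s$. This proves the first two claims. The third follows from $\Psi(\Theta^0)-\Psi(\Theta^\star)\le K+\frac32\lambda\|\Delta\|_1$. ∎

Define the bias term and the target rate by
$$
\beta=\sum_E\phi'\big(|\Theta^\star_{ij}|/2\big)^2,\qquad \mathcal R=\frac sn+\beta+\frac{m^2\lambda^2s}{a}.
$$

**Proposition 3 (The majorant controls the loss).** *If an iterate $\Theta^k$ of Algorithm 1 lies in $\mathcal K$, then $B(\Theta^k)\le C\lambda^2s$ and*
$$
B(\Theta^k)\le\Psi_k(\Theta^k)-\Psi_k(\Theta^\star)+C\mathcal R .
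$$

*Proof.* Write $\Theta=\Theta^k$ and $w=w^k$. We have $\Psi(\Theta)\le\Psi(\Theta^0)$. Lemma 5, Proposition 2 and (3.1) give
$$
B\le C\lambda^2s,\qquad Q\le R_\tau/\tau\le Cs/a .\tag{3.7}
$$
By Proposition 1 and (3.5),
$$
\begin{aligned}
2B\le{}&\Psi_k(\Theta)-\Psi_k(\Theta^\star)+C\frac sn\\
&+\sum_{E^c}\Big[C\nu\min(|\Theta_{ij}|,m^2\nu)-w_{ij}|\Theta_{ij}|\Big]+\kappa\sum_Ew_{ij}\min(|\Delta_{ij}|,1).
\end{aligned}\tag{3.8}
$$

Consider the first sum. Entries with $|\Theta_{ij}|\le\tau$ have $w_{ij}\ge\lambda/2\ge C\nu$, so their contribution is nonpositive. There are at most $R_\tau/\tau$ other entries. By (3.7), the sum is at most $Cm^2\nu^2s/a$.

For the second sum, let $L=\{(i,j)\in E:|\Delta_{ij}|>\tau\}$. Lemma 3 with $u=\lambda\mathbf 1_L$ gives
$$
\tfrac12a\lambda^2|L|\le\tfrac12B+C\lambda^2|L|+Cm^2\lambda^2Q .
$$
With (3.7) and $a\ge C_0m^2$, this yields $|L|\le Cs/a$.

On $E\setminus L$ we have $w_{ij}\le2\phi'(|\Theta^\star_{ij}|/2)$. Indeed, if $|\Theta^\star_{ij}|\le2\tau$, the right side is at least $\lambda$. Otherwise $|\Theta_{ij}|\ge|\Theta^\star_{ij}|/2$, and $\phi'$ is nonincreasing. Consequently
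$$
\sum_Ew_{ij}^2\le4\beta+C\lambda^2s/a .
$$
Lemma 3 with $u=\kappa w$ now bounds the second sum in (3.8) by $B/2+C\mathcal R$. ∎

We can now state the main result.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $an^2\ge C_0s$. The last condition is automatic if $n\ge\sqrt d$. With probability at least $1-3/d$, the following hold for all runs of Algorithm 1.*

*(i) The iterates remain in a compact subset of $\mathbb S^d_{++}$, and every $\Psi_k$ has a minimizer.*

*(ii) For every $k$, we have $B(\Theta^k)\le\min\{C\lambda^2s,\ G_k+C\mathcal R\}$.*

*(iii) If the run has efficiency $\rho>0$, it has finite length and converges to a critical point $\widehat\Theta$ of $\Psi$ with*
$$
B(\widehat\Theta)\le C\mathcal R .
$$
*Moreover, all but at most $Cn\lambda^2/\rho$ iterates satisfy $B(\Theta^k)\le C\mathcal R$.*

*Proof.* If $n^2\ge d$, then $an^2\ge C_0m^2d\ge C_0s$, as claimed.

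(i) The set
$$
\mathcal W=\{\Theta\in\mathcal K:\Psi(\Theta)\le\Psi(\Theta^0)\}
$$
is compact in $\mathbb S^d_{++}$ and contains $\Theta^0$. By Theorem 1, (3.1) and Lemma 5, every $\Theta$ with $\|\Theta\|_{\max}=T$ satisfies
$$
\Psi(\Theta)-\Psi(\Theta^0)\ge\lambda^2\big(an^2/8-Cs\big)>0 .
$$
Suppose that $\Theta^k\in\mathcal W$. The set $\{\Psi_k\le\Psi_k(\Theta^k)\}$ is convex and contains $\Theta^k$. On it we have $\Psi\le\Psi(\Theta^0)$, so it does not meet $\{\|\Theta\|_{\max}=T\}$. It is therefore contained in $\mathcal W$. Thus $\Theta^{k+1}\in\mathcal W$, and $\Psi_k$ attains its minimum in $\mathcal W$. Induction proves (i).

(ii) This is Proposition 3, since $\Psi_k(\Theta^k)-\Psi_k(\Theta^\star)\le G_k$.

(iii) By Proposition 2 and Lemma 5,
$$
\rho\sum_kG_k\le\Psi(\Theta^0)-\inf_{\mathcal K}\Psi\le C\lambda^2s .
$$
So at most $Cn\lambda^2/\rho$ indices have $G_k>s/n$, and (ii) bounds the loss at all other indices. Finite length and criticality of the limit are proved in Appendix A. The bound on $B(\widehat\Theta)$ follows by continuity. ∎

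For bounded $m$, the sample size condition reads $an^2\gtrsim d$. It cannot be weakened by more than a constant factor.

**Proposition 4 (Necessity of the sample size).** *Let $\phi$ be MCP or SCAD, and suppose $d\ge4a(n+1)^2$. Then some starting point allowed in Algorithm 1 has $\inf\Psi_0=-\infty$, and some run from that point is unbounded.*

*Proof.* Let $\widetilde\Theta$ minimize $f+\lambda\|\cdot\|_1$. By Lemma 5, at most $s+Cs/a\le2md$ of its entries have modulus at least $a\lambda$. Turán's theorem gives a set of at least $d/(2m+1)\ge n+1$ indices with no such off-diagonal entry between them. Let $J$ consist of $n+1$ of these indices, and put
$$
\Theta^0=\widetilde\Theta+2a\lambda\,\mathbf 1_J\mathbf 1_J^\top .
$$
By Lemma 2(i),
$$
\mathbf 1_J^\top S\mathbf 1_J\le\kappa(n+1)+\tfrac\lambda2(n+1)^2\le\lambda(n+1)^2 .
$$
So the convex objective increases by at most $4a\lambda^2(n+1)^2\le\lambda^2d$, and $\Theta^0$ is allowed.

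All entries of $\Theta^0$ in $J\times J$ exceed $a\lambda$, so their weights vanish. Take $v\ne0$ supported on $J$ with $Xv=0$. Then $\Psi_0(\Theta^0+tvv^\top)$ decreases to $-\infty$.

For all large $t$, the weights computed at $\Theta^0+tvv^\top$ also vanish on $J\times J$. Hence $\Theta^k=\Theta^0+ktvv^\top$ is an unbounded run when $t$ is large. ∎

## 4 Application to solvers for the Graphical Lasso

### 4.1 One iteration per reweighting is enough

We consider the following inner iterations on $\Psi_k$.

- **Graphical ISTA** [20] takes a proximal gradient step of size $\gamma$. It backtracks from a trial size bounded away from zero. A step is accepted when the new point is positive definite and $f$ is at most its quadratic model with curvature $1/\gamma$ there.
- **QUIC** [12] computes the proximal Newton direction, which we take to be exact. It then backtracks from the unit step with the Armijo rule.
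- **P-GLasso** [17] minimizes $\Psi_k$ exactly over each row and column in turn. One iteration is one sweep.

**Proposition 5 (Efficiency).** *In the setting of Theorem 2, suppose that each inner loop performs at least one iteration of one of these solvers. Then the run has efficiency $\rho$ for some $\rho>0$.*

*Proof.* These are standard descent estimates, made uniform in $k$ by the compactness of $\mathcal W$. Further inner iterations only decrease $\Psi_k$, so it suffices to treat the first.

The function $f$ is $\mu$-strongly convex on $\mathcal K$, with $\mu=(dT)^{-2}$. Let $M\ge\mu$ bound its Hessian on a compact convex neighborhood of $\mathcal W$ in $\mathbb S^d_{++}$. Put
$$
h(D)=\langle\nabla f(\Theta^k),D\rangle+\sum_{i,j}w^k_{ij}\big(|\Theta^k_{ij}+D_{ij}|-|\Theta^k_{ij}|\big).
$$
This function is convex and Lipschitz, uniformly in $k$. If $\Theta^k+\bar D$ minimizes $\Psi_k$, then $h(\bar D)\le-G_k-\frac\mu2\|\bar D\|_F^2$. Evaluating at $\min(1,\mu\gamma)\bar D$ gives, for every $\gamma>0$,
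$$
\min_D\Big\{h(D)+\frac{\|D\|_F^2}{2\gamma}\Big\}\le-\min(1,\mu\gamma)\,G_k .\tag{4.1}
$$

For Graphical ISTA, the change in $\Psi_k$ is at most the left side of (4.1). All sufficiently small step sizes are accepted, uniformly in $k$. This proves the claim.

For QUIC, (4.1) with $\gamma=1/M$ shows that the Newton direction satisfies $h(D)+\frac\mu2\|D\|_F^2\le-\frac\mu MG_k$. In particular $D$ is uniformly bounded. For uniformly small $\alpha>0$,
$$
\Psi_k(\Theta^k+\alpha D)-\Psi_k(\Theta^k)\le\alpha(1-\alpha M/\mu)\,h(D).
$$
So the Armijo steps are bounded away from zero, and the decrease is at least a fixed multiple of $G_k$.

For P-GLasso, let $D_1,\dots,D_d$ be the moves of a sweep and $\Theta^+$ its result. The decrease of $\Psi_k$ is at least $\frac\mu2\sum_i\|D_i\|_F^2$. Each entry satisfies its optimality condition just after its last update. Hence $\Psi_k$ has a subgradient $\xi$ at $\Theta^+$ with $\|\xi\|_F\le dM\sum_i\|D_i\|_F$. The remaining gap is at most $\|\xi\|_F^2/(2\mu)$, and so at most a fixed multiple of the decrease. ∎

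**Corollary 1 (Oracle rate).** *Let Assumption 1 hold, and let $\phi$ be MCP or SCAD with*
$$
\lambda=C_0\sqrt{\log d/n},\qquad a=C_0^2m^2\log d .
$$
*Suppose that $\min_E|\Theta^\star_{ij}|\ge2a\lambda$ and*
$$
\max\big\{\sqrt d,\ C_0^6m^4\log^3d\big\}\le n<d .
$$
*With probability at least $1-3/d$, Algorithm 1 with any of the three solvers, and any positive numbers of inner iterations, converges to a critical point satisfying*
$$
B(\widehat\Theta)\le C\,\frac sn .
$$
*In a run of efficiency $\rho$, all but $O(\rho^{-1}\log d)$ iterates satisfy the same bound.*

*Proof.* Assumptions 2 and 3 hold, $\beta=0$, and $m^2\lambda^2/a=1/n$. Apply Theorem 2 and Proposition 5. ∎

**Remark 2.** A solver that contracts the gap by $1-\rho$ per iteration solves one convex problem to polynomial accuracy in $O(\rho^{-1}\log d)$ iterations. With one such iteration per reweighting, Corollary 1 gives the same bound for reaching the oracle rate. This supports the savings observed in [15]. The value of $\rho$ given by Proposition 5 may depend on the data and on the dimension.

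### 4.2 Graphical ISTA with polylogarithmically many samples

When $an^2\ll d$, Proposition 4 shows that complete minimization can escape to infinity in one round. A short inner loop cannot travel that fast, and it remains accurate for a long time.

**Theorem 3.** *Suppose only that Assumptions 1–3 hold. Run Algorithm 1 with one Graphical ISTA iteration per reweighting and accepted step sizes $\gamma_k\le1$. Set $t_N=\sum_{k<N}\gamma_k$. With probability at least $1-3/d$,*
$$
\frac1{t_N}\sum_{k<N}\gamma_kB(\Theta^k)\le C\mathcal R\qquad\text{whenever }\ n\lambda^2s\le t_N\le d^{20}.
$$

With the tuning and signal strength of Corollary 1, this is the oracle rate for $C_0^6m^4\log^3d\le n<d$.

*Proof.* Let $D_k=\Psi_k(\Theta^k)-\Psi_k(\Theta^{k+1})$. The proximal gradient inequality [3, Lemma 2.3] states that, for an accepted step and every $Y\succ0$,
$$
2\gamma_k\big(\Psi_k(\Theta^{k+1})-\Psi_k(Y)\big)\le\|\Theta^k-Y\|_F^2-\|\Theta^{k+1}-Y\|_F^2 .\tag{4.2}
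$$
Taking $Y=\Theta^k$ gives $\|\Theta^{k+1}-\Theta^k\|_F^2\le2\gamma_kD_k$.

Suppose that the polygonal path through $\Theta^0,\dots,\Theta^N$ reaches $\{\|\Theta\|_{\max}=T\}$. Let $\Theta^j+\alpha(\Theta^{j+1}-\Theta^j)$, with $0<\alpha\le1$, be the first such point. By convexity of $\Psi_j$, the value of $\Psi$ there is at most $\Psi(\Theta^0)-\sum_{k<j}D_k-\alpha D_j$. Proposition 2 and Lemma 5 then give
$$
\sum_{k<j}D_k+\alpha D_j\le C\lambda^2s\le d^2 .
$$
By Cauchy–Schwarz, the path up to that point has length at most $\sqrt{2t_Nd^2}<T-d^2$. This contradicts $\|\Theta^0\|_{\max}\le d^2$.

So $\Theta^0,\dots,\Theta^N$ lie in $\mathcal K$, and $\sum_{k<N}D_k\le C\lambda^2s$. Summing (4.2) with $Y=\Theta^\star$ and using Lemma 5, we obtain
$$
\sum_{k<N}\gamma_k\big(\Psi_k(\Theta^k)-\Psi_k(\Theta^\star)\big)\le\sum_{k<N}D_k+\tfrac12\|\Theta^0-\Theta^\star\|_F^2\le C\lambda^2s^2 .
$$
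Divide by $t_N\ge n\lambda^2s$ and apply Proposition 3. ∎

## 5 Conclusion

To escape to infinity, the non-convex Graphical Lasso must first pay for about $n^2/2$ false edges. An approximate solution of the convex problem lacks the energy to do so when $an^2\gtrsim s$. This proves the boundedness assumption of [15] in a regime where the objective has no minimizer. It also leads to the oracle rate for any number of inner iterations.

Three limitations remain. We obtain the oracle rate, rather than equality with the oracle estimator, and this uses $a$ of order $m^2\log d$. Proposition 4 uses an approximate solution of the convex problem, so we do not know whether exact reweighting from the exact solution can escape when $an^2\ll d$. Finally, we have not proved a dimension-free efficiency for any of the three solvers.

## Appendix A. Finite length in Theorem 2

We adapt the argument of [1, 19]. In this appendix only, constants may depend on the data, the dimension, $\phi$ and $\rho$.

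Let $\bar\Theta^k\in\mathcal W$ minimize $\Psi_k$. Strong convexity on $\mathcal K$ gives
$$
\|\Theta^k-\bar\Theta^k\|_F+\|\Theta^{k+1}-\bar\Theta^k\|_F\le C\sqrt{G_k}.\tag{A.1}
$$
The limiting subdifferential of $t\mapsto\phi(|t|)$ is $\phi'(|t|)\,\partial|t|$. Since $\phi'$ is Lipschitz and $0\in\partial\Psi_k(\bar\Theta^k)$, we obtain
$$
\operatorname{dist}\big(0,\partial\Psi(\bar\Theta^k)\big)\le C\sqrt{G_k},\qquad 0\le\Psi(\Theta^k)-\Psi(\bar\Theta^k)\le CG_k .\tag{A.2}
$$
As $\sum_kG_k<\infty$, the two sequences have the same compact set of cluster points. These points are critical, and $\Psi$ takes the value $\Psi_\infty=\lim_k\Psi(\Theta^k)$ at each of them.

The function $\Psi$ is continuous and locally subanalytic on $\mathbb S^d_{++}$. By [4, Theorem 3.1] and compactness, there is $\theta\in[1/2,1)$ such that
$$
|\Psi(\Theta)-\Psi_\infty|^\theta\le C\operatorname{dist}\big(0,\partial\Psi(\Theta)\big)
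$$
in a neighborhood of the cluster set.

Put $r_k=\Psi(\Theta^k)-\Psi_\infty$. Applying this inequality at $\bar\Theta^k$ and using (A.2) gives $r_k^\theta\le C\sqrt{G_k}$ for large $k$. Efficiency gives $r_k-r_{k+1}\ge\rho G_k$.

If some $r_k$ vanishes, the sequence is constant from then on. Otherwise, for large $k$,
$$
r_k^{1-\theta}-r_{k+1}^{1-\theta}\ge(1-\theta)\,r_k^{-\theta}\rho\,G_k\ge c\sqrt{G_k}.
$$
Thus $\sum_k\sqrt{G_k}<\infty$. By (A.1), the run has finite length. It therefore converges, and its limit is a critical point of $\Psi$. ∎
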